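\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\calV}{{\mathcal V}}
\newcommand{\calE}{{\mathcal E}}

\begin{document}

\title{How Many Voters Does Single-Crossing Implementation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-crossing graph of an election with an ordered list of voters joins two candidates whenever their relative order changes at least twice along the list. Cohen, Elkind and Lakhani showed that every graph with $m$ vertices and $e$ edges arises in this way from $2\min\{m,e\}+1$ voters, and asked how many voters an $m$-vertex graph needs in the worst case. We show that the answer is $\Theta(m)$: $m+1$ voters always suffice, and almost all graphs need more than $m/15$. We also improve the dependence on the number of edges almost quadratically. Every graph with $e\ge2$ edges arises from $O(\sqrt{e\log e})$ voters, and from $O(\sqrt e)$ voters if its maximum degree is $O(\sqrt e)$, while some graphs need $\Omega(\sqrt e)$. As an application, we prove that the shortest $1$-$11$-representation of almost every $m$-vertex graph has $\Theta(m^2)$ letters.
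\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a town can afford a tram line (T), more buses (B) or a ring road (R), and consults four districts. Listed from the center outwards, the districts report the rankings $\mathrm{T>B>R}$, $\mathrm{B>T>R}$, $\mathrm{B>R>T}$ and $\mathrm{R>B>T}$. Distance from the center explains these answers well: once opinion on two projects has flipped, it never flips back. Elections of this kind are called {\em single-crossing}. Had the outermost district reported $\mathrm{R>T>B}$, the property would have failed, and the pair $\{\mathrm T,\mathrm B\}$ would have been the only one to blame.

\citet{cel} proposed to collect all such offending pairs in a graph on the set of candidates, which the election is then said to {\em implement}. Their main result is that every graph can be implemented: if it has $m$ vertices and $e$ edges, then $2m+1$ voters are enough, and so are $2e+1$. In the other direction, they showed that for each $n$ some graph with at most $2^{2^{2n}}$ vertices cannot be implemented with $n$ voters, which is a lower bound of order $\log\log m$. They left the gap between these bounds as an open problem. The problem asks, in effect, how large an electorate must be before its violations of the single-crossing property can form an arbitrary pattern.

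\smallskip

\noindent{\bf Our Contribution\ }\\
Let $\nu(G)$ be the least number of voters in an election that implements $G$. We determine the worst-case value of $\nu$ on $m$-vertex graphs up to a constant factor (Section~\ref{sec:vertices}):
\[
\nu(G)\le m+1\ \text{ for all $G$,}\qquad\text{and}\qquad \nu(G)>m/15\ \text{ for almost all $G$.}
\]
In particular, some graph with $15n$ vertices cannot be implemented with $n$ voters. Comparing the number of elections with the number of graphs only gives $\Omega(m/\log m)$. We remove the logarithm by encoding just the part of an election that affects its graph.

For graphs with $e\ge2$ edges and maximum degree $\Delta$, we replace the bound $2e+1$ with
\[
\nu(G)=O\bigl(\min\{\sqrt e+\Delta,\ \sqrt{e\log e}\}\bigr)
\]
(Section~\ref{sec:edges}). In the worst case this is optimal up to a constant factor when $\Delta=O(\sqrt e)$, and up to a factor of $O(\sqrt{\log e})$ in general. All our upper bounds come from one lemma on rescheduling swaps of adjacent candidates (Section~\ref{sec:sweeps}). Finally, we extend the lower bound to representations of graphs by words (Section~\ref{sec:apps}).

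\smallskip

\noindent{\bf Related Work\ }\\
Single-crossing preferences go back to \citet{mirrlees} and \citet{roberts}. \citet{lpe} study distances to this domain for a fixed order of voters. The work closest to ours is that of \citet{cel}, from which we take the use of odd-even sort and the idea of creating an edge by undoing a swap.

An equivalent notion has been studied in combinatorics on words. An implementation of a graph is the same thing as a {\em permutational $1$-$11$-representation} of its complement, in the sense of \citet{cheon}; see Section~\ref{sec:apps}. \citet{hhm} proved that every graph has such a representation, using a linear number of permutations, and that their construction is nearly optimal;\footnote{We have not had access to the full text of that paper, so we compare constants only with those of \citet{cel}.} see also \citet{das}. The best earlier lower bounds that we know of are those given by direct counting, namely $\Omega(m/\log m)$ permutations and $\Omega(m^2/\log m)$ letters.

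For majority graphs \citep{mcgarvey}, direct counting gives the right answer: the worst-case number of voters is $\Theta(m/\log m)$ \citep{stearns,erdos}. Our lower bound shows that multi-crossing graphs behave differently. Our use of a random vertex order follows the $O(\sqrt e)$ bounds on page number and queue number \citep{malitz,dw}, and our treatment of high-degree vertices is modeled on the point-line grid of \citet{elekes}.

\section{Preliminaries}\label{sec:prelim}
We write $[s]=\{1,\dots,s\}$. All logarithms are to base $2$.

\smallskip

\noindent{\bf Elections\ }
An {\em election} consists of a finite set of {\em candidates} and a {\em profile} $(v_1,\dots,v_n)$ of {\em votes}, which are linear orders of the candidates. We list a vote from top to bottom, and write $a\succ_v b$ if $a$ is above $b$ in $v$. A pair of candidates {\em crosses at step $t$} if $v_t$ and $v_{t+1}$ order it differently. A profile is {\em single-crossing} if no pair crosses more than once. The order of the voters is always fixed.

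\smallskip

\noindent{\bf Graphs\ }
Graphs $G=(\calV,\calE)$ are finite, simple and undirected, and $G[X]$ is the subgraph induced by $X\subseteq\calV$. A property holds for {\em almost all} graphs if the fraction of graphs on $[m]$ that have it tends to $1$ as $m\to\infty$.

\begin{definition}[\citealp{cel}]
A profile over $\calV$ {\em implements} $G=(\calV,\calE)$ if the pairs that cross at least twice are exactly the members of $\calE$. The graph $G$ is {\em $n$-implementable} if some profile with $n$ votes implements it.
\end{definition}

We denote the least such $n\ge1$ by $\nu(G)$. By repeating a vote, we see that $G$ is $n$-implementable for all $n\ge\nu(G)$. By deleting candidates, we see that $\nu(G[X])\le\nu(G)$.

\section{Implementation via Sweeps}\label{sec:sweeps}
Our constructions start from a long sequence of elementary changes to a vote, and compress it into a short profile.

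\begin{definition}
A {\em sweep} is a starting vote together with a sequence of {\em swaps}, each of which exchanges two candidates that are adjacent in the current vote, such that no pair is swapped twice. We identify a swap with its pair of candidates. A {\em chain} is a subsequence of the swaps in which every two consecutive terms share a candidate. Given a graph $G$ on the candidates, the {\em weight} of a chain is the number of maximal blocks of consecutive terms of the chain that are edges of $G$.
\end{definition}

The weight of a chain is at most the number of edges in it. If we cut a chain into consecutive pieces, then each piece is a chain, and the weight of the whole is at most the sum of the weights of the pieces.

The next lemma is our main tool. Its proof groups commuting swaps into levels, in the spirit of \citet{cf}.

\begin{lemma}\label{lem:sweep}
Let $k\ge2$ be an integer. If a sweep over $\calV$ swaps every edge of $G=(\calV,\calE)$ and all its chains have weight at most $k$, then $\nu(G)\le 2k$.
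\end{lemma}
\begin{proof}
For a swap $\sigma$, let $\lambda(\sigma)$ be the largest weight of a chain that ends in $\sigma$. Put $\kappa(\sigma)=2\lambda(\sigma)$ if $\sigma\in\calE$, and $\kappa(\sigma)=2\lambda(\sigma)+1$ otherwise. Suppose that $\sigma$ precedes $\tau$ and shares a candidate with it. Appending $\tau$ to a chain that ends in $\sigma$ does not decrease its weight, and increases it if $\sigma\notin\calE$ and $\tau\in\calE$. Hence $\kappa(\sigma)\le\kappa(\tau)$.

Sort the swaps by repeatedly exchanging consecutive swaps $\sigma,\tau$ with $\kappa(\sigma)>\kappa(\tau)$. Two such swaps are still in their original relative order, so they have no common candidate. They therefore act on disjoint pairs of positions and can be performed in either order. Thus the sorted sequence is again a sweep.

The edges of $G$ are exactly the swaps with $\kappa\in\{2,4,\dots,2k\}$. For $i\in[k]$, let $x_i$ be the vote reached after all swaps with $\kappa<2i$, and let $y_i$ be the vote reached after all swaps with $\kappa\le 2i$. The profile $(x_1,y_1,\dots,x_k,y_k)$ is single-crossing. We claim that
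\[
(y_1,x_1,y_2,x_2,\dots,y_k,x_k)
\]
implements $G$. On a non-edge, $x_i$ and $y_i$ agree for every $i$, so this pair still crosses at most once. For an edge with $\kappa=2i$, write $0$ for each vote that orders it as the starting vote does, and $1$ for each other vote. The new profile reads $0^{2i-2}\,1\,0\,1^{2k-2i}$. Since $k\ge2$, this word contains $010$ or $101$.
\end{proof}

For example, start from $1234$, and perform the swaps $12,34,14,24,13,23$. If $G$ is the path with edges $12$, $14$ and $23$, then the values of $\kappa$ are $2,1,2,3,3,4$, and the lemma produces the profile $(2413,\,1243,\,4321,\,4231)$.

We will also need a way to move between two arbitrary votes $x$ and $y$. The {\em selection sweep} from $x$ to $y$ starts at $x$ and takes the candidates in the order of $y$. It moves the first of them to the top, and each later one up to the position just below its predecessor. If $u$ overtakes $w$ during its move, we write this swap as $(u,w)$. Candidates that have not yet been taken retain their order from $x$. Hence $(u,w)$ occurs if and only if $u\succ_y w$ and $w\succ_x u$.

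\begin{lemma}\label{lem:selection}
Along a chain of the selection sweep from $x$ to $y$, the first coordinates move weakly down in $y$ and the second coordinates move weakly up in $x$. Consequently, for every set $X$, at most $2|X|$ terms of the chain have both candidates in $X$.
\end{lemma}
\begin{proof}
The claim about first coordinates holds by construction. Let $(u,w)$ and $(u',w')$ be consecutive terms. If $u'=u$, then $w'\succ_x w$. Otherwise $u$ has reached its final position, so the shared candidate is $w$. Then either $w'=w$, or $u'=w$ and $w'\succ_x u'=w$. Finally, the terms that lie inside $X$ are distinct and monotone in both coordinates, and each coordinate takes at most $|X|$ values on them.
\end{proof}

\section{$\boldsymbol{n}$-Implementation of $\boldsymbol{m}$-Vertex Graphs}\label{sec:vertices}
We begin by halving the bound $2m+1$.

\begin{theorem}\label{thm:upper}
Every $m$-vertex graph is $(m+1)$-implementable, and such an implementation can be computed in polynomial time.
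\end{theorem}
\begin{proof}
The cases $m\le 2$ are immediate, so let $m\ge3$. The odd-even construction \citep[proof of Theorem~8]{cel} reverses a vote on $m$ candidates in $m$ rounds, so that each round swaps disjoint pairs of adjacent candidates and every pair is swapped exactly once overall. Listing the swaps round by round gives a sweep. A chain contains at most one swap from each round, so it has at most $m$ terms, and its weight is at most $\lceil m/2\rceil$. Lemma~\ref{lem:sweep} gives $\nu(G)\le2\lceil m/2\rceil\le m+1$. The values of $\lambda$ can be computed by dynamic programming, so the construction takes polynomial time.
\end{proof}

We now show that a linear number of voters is necessary. Describing a vote takes about $m\log m$ bits. Describing how it differs from the previous vote need not be cheaper, because a pair may cross any number of times. However, a pair that has crossed twice is of no further interest, which suggests the following definition.

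\begin{definition}
The {\em record} of a profile consists of its first vote and, for each pair of candidates, the steps at which this pair crosses for the first and for the second time, if it does.
\end{definition}

The record determines the implemented graph. To count records, we use a classical property of score vectors (cf.\ \citealp{kw}).

\begin{lemma}\label{lem:acyclic}
Two acyclic orientations of a graph that give each vertex the same outdegree are equal.
\end{lemma}
\begin{proof}
The first orientation has a vertex of outdegree $0$. In both orientations, all edges at this vertex point towards it. Delete this vertex and use induction.
\end{proof}

\begin{lemma}\label{lem:records}
For every $\theta\in(0,1)$, the number of records of $n$-voter profiles over a fixed set of $m$ candidates is at most
\[
m!\;\theta^{-2m(m-1)}\left(\frac{1+\theta}{1-\theta}\right)^{m(n-1)}.
\]
\end{lemma}
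\begin{proof}
Consider a profile $(v_1,\dots,v_n)$. For $t\in[n-1]$, let $H_t$ be the graph of pairs that cross at most once before step $t$. Let $O_t$ and $O'_t$ be the orientations of $H_t$ that direct each edge towards the candidate ranked lower in $v_t$ and in $v_{t+1}$, respectively. Both are acyclic. For each candidate $a$, let $z_{t,a}$ be the outdegree of $a$ in $O'_t$ minus its outdegree in $O_t$.

We claim that $v_1$ and $z=(z_{t,a})$ determine the record. Suppose that we have recovered all first and second crossings that occur before step $t$. Then we know $H_t$. We also know $O_t$, since an edge of $H_t$ is ordered in $v_t$ as in $v_1$ exactly when it has not yet crossed. From $O_t$ and $z$ we obtain the outdegrees in $O'_t$, and by Lemma~\ref{lem:acyclic} these determine $O'_t$. The edges on which $O_t$ and $O'_t$ differ are precisely the pairs that cross for the first or second time at step $t$. The claim follows by induction.

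Each first or second crossing contributes $\pm1$ to two entries of $z$, and nothing else contributes. Hence $\|z\|_1\le4\binom m2=2m(m-1)$. The number of integer vectors with $m(n-1)$ entries that satisfy this inequality is at most
\[
\sum_{z\in\mathbb Z^{m(n-1)}}\theta^{\|z\|_1-2m(m-1)}=\theta^{-2m(m-1)}\left(\frac{1+\theta}{1-\theta}\right)^{m(n-1)},
\]
and there are $m!$ choices of $v_1$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $m\ge1$, the fraction of graphs $G$ on $[m]$ with $\nu(G)\le m/15$ is at most $2^{-m^2/1000}$.
\end{theorem}
\begin{proof}
There are no such graphs if $m<15$. Let $m\ge15$, and let $\phi$ be the fraction in question. Apply Lemma~\ref{lem:records} with $n=\lfloor m/15\rfloor$ and $\theta=29/30$. We have $m!\le(m/2)^m$, $2\log(30/29)<0.098$ and $\log 59<5.89$. Therefore
\begin{align*}
\frac{\log\phi}{m}&\le\log m-1+0.098(m-1)+5.89\left(\frac m{15}-1\right)-\frac{m-1}2\\
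&\le\log m-6.4-0.009m.
\end{align*}
The function $\log m-0.008m$ is maximized at $m=125/\ln2$, where its value is less than $6.1$. Hence $\log\phi\le-0.001m^2$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the question of \citet{cel} up to a constant factor.

\begin{corollary}\label{cor:theta}
The least $n$ such that all $m$-vertex graphs are $n$-implementable satisfies $m/15<n\le m+1$.
\end{corollary}

\section{$\boldsymbol{n}$-Implementation of Sparse Graphs}\label{sec:edges}
We turn to bounds in terms of the number of edges. Theorem~\ref{thm:lower} tells us what to aim for.

\begin{corollary}\label{cor:edges}
For every $e\ge1$ there is a graph $G$ with $e$ edges, maximum degree at most $\sqrt{2e}$ and $\nu(G)>\sqrt e/11$.
\end{corollary}
\begin{proof}
Let $m=\lfloor\sqrt{2e}\rfloor$. Some $m$-vertex graph has $15\nu\ge m+1>\sqrt{2e}$, and it has at most $e$ edges. Add a matching on new vertices to reach exactly $e$ edges.
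\end{proof}

We will match this bound for graphs of maximum degree $O(\sqrt e)$, and then come within a factor of $O(\sqrt{\log e})$ of it for all graphs.

\subsection{Graphs of Small Degree}
Suppose that the vertices of a graph have distinct real {\em labels} $\xi(u)$. A {\em staircase} is a sequence of distinct ordered pairs $(u_i,w_i)$ such that each $u_iw_i$ is an edge and both $\xi(u_i)$ and $\xi(w_i)$ are nondecreasing in $i$.

\begin{lemma}\label{lem:staircase}
Let $e\ge1$, consider a graph with at most $e$ edges and maximum degree at most $\Delta$, and put $p=\lceil2^{10}\max\{\sqrt e,\Delta\}\rceil$. If the labels are independent and uniform in $(0,1]$, then the probability that there is a staircase with $4p$ terms is less than $1/4$.
\end{lemma}
\begin{proof}
Call a staircase {\em strict} if it has $p$ terms, $\xi(u_i)<\xi(w_i)$ for all $i$, and the $w_i$ are distinct. Given a staircase with $4p$ terms, we can pass to a subsequence, and exchange the coordinates if necessary, to obtain $2p$ terms with $\xi(u_i)<\xi(w_i)$. One of the coordinates takes at least $p$ values on these terms. If it is the second, some subsequence is strict. If it is the first, we obtain a strict staircase for the labels $1-\xi$ by passing to a subsequence, reversing it and exchanging the coordinates. So it suffices to show that a strict staircase exists with probability less than $1/8$.

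In a strict staircase, $w_i$ differs from $u_1,\dots,u_i$ and from $w_1,\dots,w_{i-1}$. Each $u_i$ is of one of three kinds: it equals $u_{i-1}$; it differs from $u_{i-1}$ and equals $w_j$ for some $j<i$; or it occurs in no earlier term. For the second kind, $j$ increases with $i$. Thus all coincidences between vertices are determined by the list of kinds and the set of these indices $j$, which gives at most $6^p$ patterns. The {\em type} of a strict staircase consists of its pattern and the two nondecreasing sequences $(\lceil p\,\xi(u_i)\rceil)_i$ and $(\lceil p\,\xi(w_i)\rceil)_i$. There are at most $6^p\cdot4^p\cdot4^p=96^p$ types.

Fix a type, and choose the terms one at a time. If $u_i$ is of the third kind, there are at most $2e$ choices for $(u_i,w_i)$, and two new labels must fall in prescribed intervals of length $1/p$. Otherwise there are at most $\Delta$ choices, and one new label must do so. The expected number of strict staircases of this type is therefore at most $\max\{2e/p^2,\Delta/p\}^p\le2^{-10p}$. Summing over types gives $(96/1024)^p<1/8$.
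\end{proof}

\begin{theorem}\label{thm:degree}
Every graph $G$ with $e\ge1$ edges and maximum degree $\Delta$ satisfies $\nu(G)=O(\sqrt e+\Delta)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:staircase}, we can choose distinct labels so that every staircase has $O(\sqrt e+\Delta)$ terms. Let $y$ list the vertices by increasing label, and let $x$ be its reverse. The selection sweep from $x$ to $y$ swaps all pairs. By Lemma~\ref{lem:selection}, the edges in any of its chains form a staircase. Now apply Lemma~\ref{lem:sweep}.
\end{proof}

\subsection{General Construction}
A vertex of degree $d$ can create a chain of weight $d$ on its own, by meeting its neighbors and non-neighbors alternately. To prevent this, we gather its neighbors into a small number of intervals just before it passes them. This must be done for many vertices in succession without swapping any pair twice. We achieve it by letting the low-degree vertices drift at different speeds. Two vertices of different speeds meet only once, and at that moment we may order them as we like.

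Fix a graph $G$ with $e\ge2$ edges, and put $L=\lceil\log e\rceil$ and $q=\lceil\sqrt{e/L}\rceil$. Then $e\le q^2L$, $q\le2^L$ and $qL=O(\sqrt{e\log e})$. Let $A=\{a_1,\dots,a_r\}$ be the set of vertices of degree greater than $qL$, let $B$ be the set of vertices of degree at most $q$, and let $M$ consist of the remaining vertices. For $j\in[r]$, put $D_j=\lceil\deg(a_j)/(qL)\rceil$. Since the degrees sum to $2e$, we have
\[
|A\cup M|\le2qL,\qquad r\le2q,\qquad D_1+\dots+D_r\le4q.
\]

Give each $u\in M\cup B$ a label $\xi(u)\in(0,1]$, and each $b\in B$ a {\em speed} $s(b)\in[0,1)$. For $b\in B$, let $g_0(b)=0$ and $g_j(b)=\lfloor D_js(b)\rfloor$ for $j\in[r]$, and define
\begin{align*}
f_0(b)&=\lceil q\,\xi(b)\rceil,\\
f_j(b)&=f_{j-1}(b)+g_{j-1}(b)+g_j(b)\qquad(j\in[r]),\\
f_{r+1}(b)&=q+1-f_0(b).
\end{align*}
All values of $f_0,\dots,f_{r+1}$ lie in $[9q]$. The number $f_j(b)$ will be the approximate position of $b$ when $a_j$ passes it.

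\begin{lemma}\label{lem:choice}
For an absolute integer constant $K$, one can choose speeds and distinct labels so that the following hold.
\begin{enumerate}
\item[(a)] Every staircase in $G[M\cup B]$ has at most $KqL$ terms.
\item[(b)] For all $j\in[r]$ and all $h,g$, at most $KL$ neighbors $b\in B$ of $a_j$ satisfy $f_j(b)=h$ and $g_j(b)=g$.
\item[(c)] For all $j\in[r+1]$ and all $h,h'\in[9q]$, the subgraph induced by
\[
X_{j,h,h'}=\{b\in B: f_j(b)=h\text{ or }f_{j-1}(b)=h'\}
\]
has at most $KL$ non-isolated vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all labels and speeds independently and uniformly, and let $K$ be sufficiently large. The labels are distinct with probability $1$. Conditionally on $s(b)$, each $f_j(b)$ is uniform on $q$ consecutive integers.

Since $\sqrt e\le qL$ and the degrees in $G[M\cup B]$ are at most $qL$, Lemma~\ref{lem:staircase} shows that (a) fails with probability less than $1/4$.

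For (b), fix $j,h,g$. The neighbors of $a_j$ in $B$ satisfy the two equations independently, each with probability at most $1/(qD_j)$, and there are at most $qLD_j$ of them. The probability that at least $k=12L$ of them do so is at most $L^k/k!\le(3L/k)^k=2^{-24L}$. There are at most $9q\cdot4q\le2^{8L}$ relevant triples, so (b) fails with probability at most $2^{-16}$.

For (c), fix $X=X_{j,h,h'}$. The vertices of $B$ belong to $X$ independently, each with probability at most $\rho=2/q$. By a {\em star forest} we mean a possibly empty family of vertex-disjoint stars, each with a designated center and at least one edge. Let $Z$ be the sum of $2^{|F|}$ over all star forests $F$ in $G[X]$, where $|F|$ is the number of edges. A star with $i$ edges lies in $X$ with probability at most $\rho^{i+1}$, and disjoint stars do so independently. Summing the resulting bounds, and then dropping the disjointness requirement from the sum, gives
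\[
\mathbb E Z\le\prod_{b\in B}\Bigl(1+\rho\bigl((1+2\rho)^{\deg(b)}-1\bigr)\Bigr).
\]
For $b\in B$ we have $2\rho\deg(b)\le4$, and $\exp(t)-1\le14t$ for $t\in[0,4]$. Therefore
\[
\mathbb E Z\le\exp\Bigl(28\rho^2\sum_{b\in B}\deg(b)\Bigr)\le\exp(224L)\le2^{324L}.
\]
If $G[X]$ has at least $680L$ non-isolated vertices, then a minimal set of its edges that covers them forms a star forest with at least $340L$ edges, so $Z\ge2^{340L}$. By Markov's inequality, this has probability at most $2^{-16L}$. There are at most $3q(9q)^2\le2^{11L}$ triples, so (c) fails with probability at most $2^{-5}$. The three failure probabilities sum to less than $1$.
\end{proof}

Fix such labels and speeds. Call the sets $\{b\in B:f_j(b)=h\}$ the {\em $j$-buckets}.

\begin{lemma}\label{lem:orders}
There is a profile $(\pi_0,\dots,\pi_{r+1})$ over $B$ in which every pair crosses exactly once, $\pi_0$ lists $B$ by increasing label, and each $\pi_j$ lists $B$ by nondecreasing $f_j$. Moreover, for each $j\in[r]$, the neighbors of $a_j$ in any $j$-bucket form at most $KL$ intervals of $\pi_j$.
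\end{lemma}
\begin{proof}
Define $\pi_0$ as stated, and let $\pi_{r+1}$ be its reverse. For $j\in[r]$, it remains to order each $j$-bucket. Split the bucket into lists according to the value of $g_j$, and sort each list by increasing label. Merge the lists by alternating two operations. First, output the longest initial segment of non-neighbors of $a_j$ from every list, in order, and remove it. Second, output and remove the first element of every nonempty list; all these elements are neighbors of $a_j$. By Lemma~\ref{lem:choice}(b), no neighbors remain after $KL$ repetitions, so they form at most $KL$ intervals. Vertices with equal values of both $f_j$ and $g_j$ stay ordered by label.

Now take distinct $b,b'\in B$ with $s(b)\le s(b')$, and put $d_j=f_j(b')-f_j(b)$ for $0\le j\le r$. Then
\[
d_j-d_{j-1}=\bigl(g_{j-1}(b')-g_{j-1}(b)\bigr)+\bigl(g_j(b')-g_j(b)\bigr),
\]
and both summands are nonnegative. So $d_j$ is nondecreasing. If $d_{j-1}=d_j=0$, then both summands vanish, and both $\pi_{j-1}$ and $\pi_j$ order the pair by label. Thus $b'$ is above $b$ while $d_j<0$, their order is constant while $d_j=0$, and $b$ is above $b'$ once $d_j>0$. The pair therefore crosses at most once in $(\pi_0,\dots,\pi_r)$. Since $\pi_{r+1}$ is the reverse of $\pi_0$, it crosses at the last step if and only if it has not crossed before.
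\end{proof}

\begin{theorem}\label{thm:sparse}
Every graph $G$ with $e\ge2$ edges satisfies $\nu(G)=O(\sqrt{e\log e})$.
\end{theorem}
\begin{proof}
We construct a sweep. The starting vote lists $a_r,\dots,a_1$, then $M$ by decreasing label, and then $B$ in the order $\pi_0$. We say that a candidate {\em passes} $B$ if it moves from just above $B$ to just below $B$. For $j\in[r+1]$, let $T_j$ be the selection sweep from $\pi_{j-1}$ to $\pi_j$. The sweep has four stages.
\begin{enumerate}
\item The members of $M$ pass $B$ one by one, in order of increasing label.
\item For $j=1,\dots,r$, we apply $T_j$ to $B$, and then $a_j$ passes $B$. We call this pass $P_j$.
\item We apply $T_{r+1}$ to $B$.
\item We reverse $A\cup M$, which now occupies the bottom positions, by a selection sweep.
\end{enumerate}
By Lemma~\ref{lem:orders}, every pair is swapped exactly once. Fix a chain. By Lemma~\ref{lem:sweep}, it suffices to show that its weight is $O(qL)$. We cut it into pieces according to the parts of the sweep.

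\smallskip\noindent{\em Stages 1 and 4.}
Write the swaps of Stage~1 as $(u,b)$ with $u\in M$ and $b\in B$. From one term of the chain to the next, one coordinate stays the same and the label of the other increases. The edges in this piece thus form a staircase, and there are at most $KqL$ of them. By Lemma~\ref{lem:selection}, the piece in Stage~4 has at most $2|A\cup M|\le4qL$ terms.

\smallskip\noindent{\em The sweeps $T_j$.}
Put $D_0=0$, $\delta_j=D_{j-1}+D_j$ for $j\in[r]$, and $\delta_{r+1}=9q$. Then $|f_j(b)-f_{j-1}(b)|\le\delta_j$ for all $b\in B$, and $\sum_j\delta_j\le17q$. Every swap $(u,w)$ of $T_j$ satisfies
\begin{equation}\label{eq:swap}
f_j(u)\le f_j(w)\qquad\text{and}\qquad f_{j-1}(w)\le f_{j-1}(u).
\end{equation}
Associate with it the pair $(h,h')=(f_j(u),f_{j-1}(w))$. By~\eqref{eq:swap}, we have $|h-h'|\le\delta_j$. By Lemma~\ref{lem:selection}, $h$ is nondecreasing and $h'$ is nonincreasing along the piece in $T_j$. So $(h,h')$ takes at most $2\delta_j+1$ values there. An edge with a given value of $(h,h')$ joins two non-isolated vertices of $G[X_{j,h,h'}]$. By Lemmas~\ref{lem:choice}(c) and~\ref{lem:selection}, the piece contains at most $2KL$ such edges. The pieces in $T_1,\dots,T_{r+1}$ therefore have total weight at most $2KL(34q+r+1)\le74KqL$.

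\smallskip\noindent{\em The passes $P_j$.}
Give each swap of Stage~2 a {\em height}: $f_j(u)$ for a swap $(u,w)$ of $T_j$, and $f_j(b)$ for a swap $\{a_j,b\}$ of $P_j$. We claim that heights are nondecreasing along the chain. Within one $T_j$ this was shown above, and within one $P_j$ it holds because $\pi_j$ is sorted by $f_j$. For $j\le r$ we have $f_{j-1}\le f_j$, so~\eqref{eq:swap} gives
\[
f_{j-1}(w)\le f_{j-1}(u)\le f_j(u)\le f_j(w).
\]
Hence a swap of $T_j$ that involves $b$, in either role, has height between $f_{j-1}(b)$ and $f_j(b)$. Now consider two consecutive terms of the chain that lie in different members of the list $T_1,P_1,\dots,T_r,P_r$. Their shared candidate $b$ belongs to $B$, since $a_j$ occurs only in $P_j$. As $f_0(b)\le\dots\le f_r(b)$, the later term has height at least that of the earlier one. This proves the claim.

It follows that the terms of the chain in the passes account for at most $r+9q\le11q$ combinations of an index $j$ and a height $h$. The terms with a given combination are consecutive in the chain, and they swap $a_j$ with members of a single $j$-bucket in the order $\pi_j$. By Lemma~\ref{lem:orders}, they form a piece of weight at most $KL$. So the passes contribute at most $11KqL$.

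\smallskip
In total, the chain has weight at most $(86K+4)qL$.
\end{proof}

\section{Applications}\label{sec:apps}
The results of Section~\ref{sec:vertices} carry over to representations of graphs by words. For a word $W$ and distinct letters $a,b$, let $W|_{ab}$ be the word obtained by deleting all other letters. A {\em repetition} is an occurrence of two equal letters in consecutive positions.

\begin{definition}[\citealp{cheon}]
A word $W$ over $\calV$ {\em $1$-$11$-represents} $G=(\calV,\calE)$ if $ab\in\calE$ exactly when $W|_{ab}$ has at most one repetition. The representation is {\em permutational} if $W$ is a concatenation of permutations of $\calV$.
\end{definition}

If $W$ is the concatenation of the votes in a profile, then the repetitions in $W|_{ab}$ correspond to the crossings of $\{a,b\}$. So the profile implements $G$ if and only if $W$ represents the complement of $G$. By Corollary~\ref{cor:theta}, the number of permutations needed in the worst case is $\Theta(m)$. Our counting method also shows that arbitrary words save at most a constant factor.

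\begin{theorem}\label{thm:words}
Every $m$-vertex graph has a $1$-$11$-representation of length at most $m(m+1)$. There is an $\varepsilon>0$ such that almost all graphs on $[m]$ have no $1$-$11$-representation of length at most $\varepsilon m^2$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, applied to the complement.

For the lower bound, first consider a word $W$ over $h$ letters in which each letter occurs at most $n$ times. Append letters until each occurs $n+2$ times, and call the original occurrences {\em genuine}. Let $a^{(i)}$ denote the $i$-th occurrence of $a$. Form an election with the $3h$ candidates $(a,j)$, where $j\in\{0,1,2\}$, in which voter $i\in[n]$ ranks the candidates $(a,j)$ by the position of $a^{(i+j)}$. We claim that the record of this election, together with the number of occurrences of each letter in $W$, determines the graph represented by $W$.

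Suppose that $W$ and $W'$ give the same data and that $W|_{ab}$ has at most one repetition. By symmetry, it suffices to show that $W'|_{ab}=W|_{ab}$. For genuine $a^{(i)}$, let $\psi(i)$ be the number of letters $b$ before $a^{(i)}$ in $W$, minus $i$. If $\psi(i+1)\ne\psi(i)$, then the segment of $W|_{ab}$ from $a^{(i)}$ to $a^{(i+1)}$ contains a repetition. So $\psi$ changes at most once. For genuine occurrences, $b^{(i+j')}$ precedes $a^{(i+j)}$ if and only if $\psi(i+j)\ge j'-j$. Hence $(a,j)$ and $(b,j')$ cross at most once on the initial segment of voters $i$ for which both occurrences are genuine. Since the first two crossings are recorded, the election of $W'$ orders these candidates in the same way throughout this segment.

Thus $W$ and $W'$ agree on the order of genuine $a^{(i)}$ and $b^{(i')}$ whenever $|i-i'|\le2$. In every prefix of $W$, the numbers of letters $a$ and $b$ differ by at most $2$. So if $i'>i+2$, then $a^{(i)}$ precedes $b^{(i+2)}$ in $W$, hence also in $W'$, and it precedes $b^{(i')}$ in both words. The case $i>i'+2$ is symmetric, and the claim follows.

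Now put $h=\lceil m/2\rceil$ and $n=\lceil2\varepsilon m\rceil$. By the claim and Lemma~\ref{lem:records}, words of the above kind represent at most
\[
(n+1)^h\,(3h)!\;\theta^{-18h^2}\left(\frac{1+\theta}{1-\theta}\right)^{12\varepsilon h^2}
\]
graphs on a given set of $h$ letters. Choosing first $\theta$ close to $1$ and then $\varepsilon$ small makes this at most $2^{h^2/4+O(h\log h)}$. In a word of length at most $\varepsilon m^2$ over $[m]$, some $h$ letters occur at most $n$ times each, and deleting the other letters leaves a representation of the subgraph that they induce. The fraction of graphs on $[m]$ with so short a representation is therefore at most
\[
2^m\cdot2^{h^2/4+O(h\log h)-\binom h2}=2^{-\Omega(m^2)}.\qedhere
\]
\end{proof}

\section{Conclusions}
We have shown that $m$-vertex graphs need $\Theta(m)$ voters, both in the worst case and typically. For graphs with $e$ edges, the worst case lies between $\Omega(\sqrt e)$ and $O(\sqrt{e\log e})$, and it is $\Theta(\sqrt e)$ among graphs of maximum degree at most $\sqrt{2e}$.

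Two gaps remain. First, the bounds in Corollary~\ref{cor:theta} differ by a factor of about $15$, and we do not know the right constant. Second, we have not been able to remove the factor $\sqrt{\log e}$ from Theorem~\ref{thm:sparse}. It comes from the union bounds in Lemma~\ref{lem:choice}, and we conjecture that $O(\sqrt e)$ voters suffice for every graph with $e\ge1$ edges.

\begin{thebibliography}{99}

\bibitem[Cartier and Foata(1969)]{cf}
P.~Cartier and D.~Foata.
\newblock {\em Probl\`emes combinatoires de commutation et r\'earrangements}, volume~85 of {\em Lecture Notes in Mathematics}. Springer, 1969.

\bibitem[Cheon et~al.(2019)]{cheon}
G.-S. Cheon, J.~Kim, M.~Kim, S.~Kitaev, and A.~Pyatkin.
\newblock On $k$-$11$-representable graphs.
\newblock {\em Journal of Combinatorics}, 10(3):491--513, 2019.

\bibitem[Cohen et~al.(2019)]{cel}
N.~Cohen, E.~Elkind, and F.~Lakhani.
\newblock Single-crossing implementation.
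\newblock Technical report, arXiv 1906.09671, 2019.

\bibitem[Das and Hariharasubramanian(2026)]{das}
B.~Das and R.~Hariharasubramanian.
\newblock On patterns and languages in $1$-$11$-representations of graphs.
\newblock Technical report, arXiv 2601.20490, 2026.

\bibitem[Dujmovi\'c and Wood(2004)]{dw}
V.~Dujmovi\'c and D.~R. Wood.
\newblock On linear layouts of graphs.
\newblock {\em Discrete Mathematics and Theoretical Computer Science}, 6:339--358, 2004.

\bibitem[Elekes(2002)]{elekes}
G.~Elekes.
\newblock Sums versus products in number theory, algebra and Erd\H{o}s geometry.
\newblock In {\em Paul Erd\H{o}s and His Mathematics II}, pages 241--290. J\'anos Bolyai Mathematical Society, 2002.

\bibitem[Erd\H{o}s and Moser(1964)]{erdos}
P.~Erd\H{o}s and L.~Moser.
\newblock On the representation of directed graphs as unions of orderings.
\newblock {\em Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 9:125--132, 1964.

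\bibitem[Hefty et~al.(2025)]{hhm}
Z.~Hefty, P.~Horn, and C.~Muir.
\newblock $k$-$11$-representations of graphs, revisited.
\newblock {\em Proceedings of the Edinburgh Mathematical Society}, pages 1--15, 2025.

\bibitem[Kleitman and Winston(1981)]{kw}
D.~J. Kleitman and K.~J. Winston.
\newblock Forests and score vectors.
\newblock {\em Combinatorica}, 1(1):49--54, 1981.

\bibitem[Lakhani et~al.(2019)]{lpe}
F.~Lakhani, D.~Peters, and E.~Elkind.
\newblock Correlating preferences and attributes: Nearly single-crossing profiles.
\newblock In {\em Proceedings of the 28th International Joint Conference on Artificial Intelligence}, pages 414--420, 2019.

\bibitem[Malitz(1994)]{malitz}
S.~M. Malitz.
\newblock Graphs with $E$ edges have pagenumber $O(\sqrt E)$.
\newblock {\em Journal of Algorithms}, 17(1):71--84, 1994.

\bibitem[McGarvey(1953)]{mcgarvey}
D.~C. McGarvey.
\newblock A theorem on the construction of voting paradoxes.
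\newblock {\em Econometrica}, 21(4):608--610, 1953.

\bibitem[Mirrlees(1971)]{mirrlees}
J.~A. Mirrlees.
\newblock An exploration in the theory of optimum income taxation.
\newblock {\em Review of Economic Studies}, 38:175--208, 1971.

\bibitem[Roberts(1977)]{roberts}
K.~W.~S. Roberts.
\newblock Voting over income tax schedules.
\newblock {\em Journal of Public Economics}, 8(3):329--340, 1977.

\bibitem[Stearns(1959)]{stearns}
R.~Stearns.
\newblock The voting problem.
\newblock {\em The American Mathematical Monthly}, 66(9):761--763, 1959.

\end{thebibliography}

\end{document}
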